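# The Value of Options in Unidirectional Trading: Optimal Strategies under Bounded Premiums

Claude

*Autonomous unpublished manuscript*

## Abstract

In unidirectional trading an investor converts dollars to yen online and is measured against the best exchange rate in hindsight. Al-Binali asked when such an investor does better if he may also trade options. We answer this question for markets in which options on the dollar, valid until trading ends, can be bought in every period at bounded premiums.

We find the exact optimal competitive ratio for every finite schedule of strikes and premium bounds that scales with the current rate. The number of periods is unknown, and the rate may jump arbitrarily and need not be bounded. A single option that always costs at most a fixed fraction $c<1$ of a dollar makes the ratio finite even for unbounded rates. For an at-the-money option the ratio is then $1+\kappa c+O(c^2)$, where $\kappa=3.02\ldots$

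If the rate has a given starting value, a known upper bound and no positive lower bound, the gain carries no risk: one strategy is optimal when the premium bounds hold and keeps the optimal option-free ratio when they fail. For bounded rates whose highs rise one tick at a time, we allow level-dependent premiums and find the exact risk-reward tradeoff for the forecast that a given rate will be reached.

**Keywords:** Competitive analysis, Forecast, Hedging, One-way trading, Online algorithms, Options, Risk.

# Chapter 1. Introduction

An investor who must convert dollars to yen cannot tell whether today's exchange rate is the best he will see. El-Yaniv *et al.* [9] found the optimal competitive strategy when the rate stays between known bounds $m$ and $M$. The guarantee depends entirely on these bounds. Without them, the best ratio over $n$ periods is $n$ [1].

In practice an investor can also use the options market. In the proposal that introduced the risk-reward framework, al-Binali [1, Section 6.2.3] asked under what circumstances an investor with access to options is more competitive than one without, and what an option is worth to him. Some restriction on premiums is needed, since otherwise the adversary prices every option out of use. We assume only an upper bound. The investor must then decide which strikes to buy, when to exercise them, and when to reinvest the proceeds in new options.

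Our results are as follows.

- We first treat bounded rates whose highs rise one tick at a time, with an arbitrary finite menu of options at each level. The cheapest way to deliver one yen at a given level is a shortest path, which we call a *ladder*. One random rate sequence is worst for all ladders at once. This characterizes the attainable guarantees that are nondecreasing in the highest rate (Theorem 3.2). It also gives the exact reward for al-Binali's forecast that a target rate will be reached.

- Our main result concerns arbitrary rate sequences, with finitely many strikes and premium bounds that scale with the rate. A jump can ruin an individual ladder. We prove that, nevertheless, *jumps do not increase the optimal competitive ratio*, and we give that ratio exactly for an unknown number of periods (Theorem 4.2).

- For such schedules we deduce a necessary and sufficient condition for options to help when $0<m<M<\infty$ (Corollary 5.1). We also show that one option costing less than a dollar can replace both bounds on the rate (Corollary 5.2).

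- Finally, we treat the premium bound as a forecast that may be wrong. When $m=0$, $M$ is finite and the first rate is given, the largest possible reward is attained with no added risk (Theorem 5.4).

Chapter 2 gives the model and reviews earlier work. Chapter 3 treats rates that rise without gaps, and Chapter 4 treats arbitrary rates. Chapter 5 draws the consequences for the value and risk of options. Chapter 6 concludes.

# Chapter 2. Online Trading with Options

## 2.1 Definitions and Concepts

The investor starts with $d_0$ dollars. In period $i$ he sees a rate $e_i>0$, in yen per dollar, and may convert dollars to yen. He knows that $m\le e_i\le M$, where $0\le m<M\le\infty$. He does not know the number of periods $n$. After period $n$ everything he holds is liquidated at the rate $e_n$, and his *return* is the resulting amount of yen. There is no interest and there are no transaction costs.

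An *option with strike $K$* is the right to buy one dollar for $K$ yen at any time up to the end of trading. It is settled in dollars, so exercising it at rate $x$ pays $(1-K/x)^+$ dollars, worth $(x-K)^+$ yen. A dollar is itself an option with strike $0$. In the terminology of [1] these are puts on the yen; the calls on the yen considered there are related to them by put-call parity. The adversary quotes the premiums, subject to bounds that we specify in each chapter.

Let $U=\max_i e_i$. We keep the benchmark $d_0U$ of the original problem, so that investors with and without options are measured on the same scale. The *competitive ratio* of a strategy is the supremum of $d_0U$ divided by its return, and $r^\star$ denotes the optimal ratio.

Following [1], a *forecast* is a set of inputs, and the *restricted ratio* $\hat r$ is the competitive ratio on that set. A strategy with competitive ratio $r$ has *risk* $r/r^\star$ and *reward* $r^\star/\hat r$.

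Our strategies are deterministic. They pay premiums in dollars, and they never borrow, write an option, or convert yen to dollars. Our lower bounds hold even for an *unrestricted investor*, who may randomize, borrow, convert in both directions, and buy or write both calls and puts.

**Remark 2.1** Since the rate is at least $m$, we may count each initial dollar as a credit of $m$ yen plus one option with strike $m$. To "exercise" this option at rate $x$, convert $m/x$ of the dollar. This realizes the credit and leaves $1-m/x$ dollars. We include such credits when we count the investor's yen.

## 2.2 Competitive Analysis of Unidirectional Trading

For $0<m<M<\infty$ and no options, the optimal ratio $r_0$ is the root of

$$r_0=\ln\frac{M-m}{m(r_0-1)}\tag{2.1}$$

by [9]. For $m=0$ and a given first rate it is $1+\ln(M/e_1)$; see [6, 13]. Al-Binali [1, 2] introduced forecasts into this problem. Sun *et al.* [17] found the optimal tradeoff for a predicted maximum rate, and Elenter *et al.* [8] considered general performance profiles. None of these results involves hedging with options.

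El-Yaniv *et al.* also considered trading options but, as [1] observes, as isolated securities. DeMarzo *et al.* [7] and Lorenz *et al.* [14] work in the opposite direction from ours, using online algorithms to bound option prices.

## 2.3 Robust Hedging

Guaranteeing $U/r$ yen amounts to hedging a lookback option without a probabilistic model. Dawid *et al.* [6] characterize the functions of $U$ that can be hedged with no options. Hobson [11] solves the case in which all strikes can be bought at the outset, building on Blackwell and Dubins [4] and Azéma and Yor [3]. Henry-Labordère *et al.* [10] allow several maturities, again bought at the outset. Neufeld and Sester [15] prove general duality theorems when options may also be traded later. We know of no earlier explicit solution with later purchases at bounded premiums.

We borrow several ideas. One rung of a ladder is the one-touch hedge of [5, 11]. Dividing the capital among target rates is the method of [6, 9]. Our adversary has the form of the Azéma–Yor martingale. Multiplying conditional tail bounds is the method of John and Nirenberg [12]. What we add is that the best such products are all attained simultaneously, and that the resulting ratio survives jumps.

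# Chapter 3. Trading without Gaps

Fix levels $0<m=z_0<z_1<\dots<z_J$. In this chapter the first rate is a level, and each new high is the next level above the previous high. All other rates are arbitrary numbers between $m$ and the current high. We call such sequences *gap-free*.

Each level $z_l$ has a finite *menu* of pairs $(K,C)$, with $C>0$ and $C\ge z_l-K$. When the rate first reaches $z_l$, the option with strike $K$ is offered for at most $C$ yen, that is, $C/z_l$ dollars.

## 3.1 Ladders

Set $G_{ii}=1$, and for $j>i$ define

$$G_{ij}=\min\left\{\frac{z_i-m}{z_j-m},\ \min_{l,K,C}\ G_{il}\,\frac{C}{z_j-K}\right\},\tag{3.1}$$

where $i\le l<j$, the pair $(K,C)$ is on the menu of $z_l$, and $K<z_j$.

Unwinding this recursion gives a plan. Keep options with strike $m$ until some level is reached, exercise them, spend the proceeds on an option from that level's menu, exercise it at a higher level, and so on. This *ladder* starts from options whose exercise value at $z_i$ is $G_{ij}$ yen, and delivers one yen when the rate reaches $z_j$.

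Suppose that an investor with one dollar wants a return of at least $f(U)$, where $f\ge0$ is nondecreasing. Write $\Delta_j=f(z_j)-f(z_{j-1})$.

**Trading Strategy 1**

1. Wait for the first high $z_i$ with $f(z_i)>m$. Count the dollar as $m$ yen and an option worth $z_i-m$ yen.
2. Use part of this option to raise the yen held to $f(z_i)$.
3. For each $j>i$, assign a part worth $G_{ij}\Delta_j$ yen to the ladder for $z_j$. Convert its proceeds if $z_j$ is reached.

## 3.2 The Worst Case Exchange Rate Sequence

**Lemma 3.1** *For each $i\ge1$ there is a random gap-free sequence of bounded length, starting at $z_i$, such that:*

1. *the rates form a martingale and $\Pr(U\ge z_j)=G_{ij}$ for all $j\ge i$;*
2. *when $z_l$ is first reached, the conditional expectation of $(e_n-K)^+$ is at most $C$ for every $(K,C)$ on its menu.*

*With suitable quotes that respect the menus, no unrestricted investor with one dollar has expected return above $z_i$.*

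**Proof:** Put $h_j=1/G_{ij}$. Associate with level $i$ the line $y\mapsto(y-m)/(z_i-m)$. Associate with each level $l\ge i$ the lines $y\mapsto h_l(y-K)/C$, one for each pair on its menu.

A line associated with level $l$ is at most $h_j$ at $z_j$ for every $j\ge l$. For $j=l$ this follows from $C\ge z_l-K$, and for $j>l$ from (3.1). For each $j>i$, some line associated with an earlier level equals $h_j$ at $z_j$. Comparing that line with $h_{j-1}$ and $h_{j+1}$ shows that the slopes

$$\gamma_j=\frac{h_{j+1}-h_j}{z_{j+1}-z_j}\qquad(i\le j<J)$$

are nondecreasing. Also $\gamma_i\ge1/(z_i-m)>0$. Hence the numbers

$$w_j=z_j-\frac{h_j}{\gamma_j}=z_{j+1}-\frac{h_{j+1}}{\gamma_j}$$

are nondecreasing and satisfy $m\le w_j<z_j$.

From a new high $z_j$ with $j<J$, let the rate rise to $z_{j+1}$ with probability

$$\frac{h_j}{h_{j+1}}=\frac{z_j-w_j}{z_{j+1}-w_j}.$$

Otherwise it drops to $w_j$ and stays there. If it reaches $z_J$, it stays there. This proves (1).

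For (2), let $j\ge l$ be the first index with $w_j>K$, or $j=J$ if there is none. A sequence that drops before reaching $z_j$ ends at or below $K$. If $j<J$, every sequence that reaches $z_j$ ends above $K$. By the martingale property, the conditional expected payoff is therefore

$$\frac{G_{ij}}{G_{il}}(z_j-K)^+.$$

This is at most $C$, by (3.1) if $j>l$ and by the definition of a menu if $j=l$.

Finally, let the adversary quote every option at its conditional expected final payoff, and exercise any option written by the investor only at the end. Value the investor's position at these quotes. Trades do not change its value, and early exercise cannot increase it, by Jensen's inequality. The value is thus a supermartingale starting at $z_i$. ■

**Theorem 3.2** *Let $f\ge0$ be nondecreasing. An investor with one dollar can guarantee $f(U)$ yen on all gap-free sequences if and only if*

$$f(z_i)+\sum_{j>i}G_{ij}\Delta_j\le z_i\qquad(0\le i\le J).\tag{3.2}$$

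*When (3.2) holds, Trading Strategy 1 gives this guarantee.*

**Proof:** For $i=0$ the condition reads $f(m)\le m$, which the constant sequence shows to be necessary. For $i\ge1$ the left side is the expectation of $f(U)$ in Lemma 3.1, so the condition is again necessary.

Conversely, suppose that (3.2) holds. If rule 1 waits until the end, the return is at least $m\ge f(U)$. Otherwise (3.2) says that rules 2 and 3 use at most the available $z_i-m$ yen. The ladder for each level $z_j\le U$ delivers $\Delta_j$, so the return is at least $f(U)$. ■

## 3.3 Analysis within the Risk-Reward Framework

Consider the forecast $U\ge z_\lambda$, where $1\le\lambda\le J$. This is the forecast studied, without options, in [1, Chapter 5]. With $G_{i,J+1}=0$, put

$$P_i=\sum_{i\le j<\lambda}(G_{ij}-G_{i,j+1})z_j,\qquad Q_i=\sum_{j\ge\max(i,\lambda)}(G_{ij}-G_{i,j+1})z_j.$$

**Corollary 3.3** *For gap-free sequences, the optimal competitive ratio and the optimal restricted ratio at risk at most $t$, where $t\ge1$, are*

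$$r^\star=\max_{i\ge1}\frac{P_i+Q_i}{z_i},\qquad \hat r^\star=\max_{i\ge1}\frac{Q_i}{z_i-P_i/(tr^\star)}.$$

**Proof:** The first formula is Theorem 3.2 for $f(z)=z/r$. For the second we may assume $\hat r\le tr^\star$. The required guarantee is $z/(tr^\star)$ below $z_\lambda$ and $z/\hat r$ from $z_\lambda$ on, which is nondecreasing. Condition (3.2) holds for $i=0$, and for $i\ge1$ it becomes $P_i/(tr^\star)+Q_i/\hat r\le z_i$. The least solution is the stated one, and it is at most $r^\star$. ■

# Chapter 4. Trading with Arbitrary Exchange Rates

We now allow any sequence of positive rates in $[m,M]$. A *schedule* $c$ consists of a finite set $\mathcal K\subset[0,\infty)$ and a number $c(k)$ for each $k\in\mathcal K$. We require that $0\in\mathcal K$, that $c(0)=1$, and that $c(k)>(1-k)^+$ for $k>0$. The market *obeys* $c$ if, in every period $i$ and for every $k\in\mathcal K$, the option with strike $ke_i$ is offered for at most $c(k)$ dollars. The *trivial schedule* $\mathcal K=\{0\}$ gives the problem without options.

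Trading Strategy 1 no longer works. If the rate jumps straight to a ladder's target, the ladder has had no chance to reinvest, and it may fall short.

## 4.1 The Optimal Competitive Ratio

We measure rises logarithmically. An option whose strike is $k$ times the current rate pays

$$g(k,s)=(1-k\exp(-s))^+$$

dollars after a rise of $s$. For $s\ge0$, define $p(s)$ by

$$\frac1{p(s)}=\sup\ \prod_{l=1}^{j}\frac{g(k_l,s_l)}{c(k_l)},\tag{4.1}$$

where the supremum is over all $j\ge1$, all $k_l\in\mathcal K$, and all $s_l\ge0$ with sum $s$. Thus $p(s)$ is the cost in dollars of the cheapest ladder that delivers one dollar after a rise of $s$. We call $(k_l,s_l)$ a *rung*.

**Lemma 4.1** *The function $p$ is positive, nonincreasing and locally Lipschitz, with $p(0)=1$ and $p(s+s')\le p(s)p(s')$. For $s>0$ the supremum in (4.1) is attained with all $s_l>0$.*

**Proof:** A rung with $k=0$ has factor $1$, and a rung of length $0$ has factor at most $1$. Ladders can also be concatenated. This gives $p(0)=1$, monotonicity and the product inequality.

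There is an $\varepsilon>0$ such that every rung shorter than $\varepsilon$ has factor at most $1$. All such rungs can be replaced by a single rung with $k=0$. Hence, on a bounded range of $s$, finitely many strike sequences suffice. Write $s_l=\tau_ls$ with $(\tau_l)$ in a simplex. Then $1/p$ is a maximum of uniformly Lipschitz functions over a compact set. Rungs of length $0$ can be deleted from a maximizer. ■

As in (3.1), a ladder may begin with the option of Remark 2.1. For a starting rate $x$ with $m<x\le M$, define

$$p_x(s)=\min_{0\le\zeta\le s}\frac{g(m/x,0)}{g(m/x,\zeta)}\,p(s-\zeta),\qquad R(x)=1+\int_0^{\ln(M/x)}p_x(s)\,ds.\tag{4.2}$$

If $m>0$, set $R(m)=1$. If $m=0$, then $p_x=p$.

**Theorem 4.2** *If the market obeys the schedule $c$, the optimal competitive ratio is*

$$r_c=\sup_xR(x).$$

*If $m=0$ and the first rate $e_1$ is given, it is $R(e_1)$. Whenever these ratios are finite, Trading Strategy 2 below attains them.*

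## 4.2 Trading Strategy 2

A *holding* $H$ consists of amounts $H_K\ge0$ of options with finitely many strikes $K$. Dollars are included as strike $0$.

A *discount curve* is a continuous function $b:[0,\infty)\to[0,1]$ such that

$$b(0)=1,\qquad b(s+s')\le b(s)p(s').$$

Every discount curve is nonincreasing. One may think of $b(s)$ as a price, consistent with the schedule, for a dollar delivered after a rise of $s$. Define

$$v_b(k)=\sup_{s\ge0}g(k,s)b(s),\qquad V_b(H,x)=\sum_KH_Kv_b(K/x),\qquad L_b(x)=\int_0^{\ln(M/x)}b(s)\,ds.$$

At rate $x$, the quantity $V_b$ is the value of the holding, and $L_b$ is the cost of matching every further increase of the high with yen.

We call $H$ *safe at $u$* if

$$V_b(H,x)\ge1-\frac ux+L_b(x)\tag{4.3}$$

for every rate $x$ with $u\le x\le M$ and every discount curve $b$. The term $1-u/x$ is the number of dollars that must be converted after a jump from $u$ to $x$.

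Let $r\ge1$ be the desired ratio. We scale so that $d_0=r$. The goal is then a return of $U$ yen.

**Trading Strategy 2**

1. Wait for the first rate $x>mr$. Count the initial dollars as $mr$ yen and $r$ options with strike $m$.
2. At this rate, and at every later new high $x$, exercise options, buy options and convert dollars so as to hold $x$ yen and a holding that is safe at $x$.
3. Do nothing in the other periods.

Rule 2 is a convex feasibility problem in finitely many variables. We must show that it always has a solution.

## 4.3 Analysis of Trading Strategy 2

### 4.3.1 The Cheapest Ladders Are Safe

The following lemma is the heart of the proof. It says that, for any prices of the available options, the holding that is cheapest when there are no jumps also withstands every jump. We choose units so that the current rate is $1$, and write $\sigma=\ln M$.

**Lemma 4.3** *Suppose that $\int_0^\sigma p<\infty$. Let $S$ be a finite list of strikes, possibly with repetitions, with prices $C_K>0$ satisfying $C_K\ge(1-K)^+$. Suppose that $S$ includes each $k\in\mathcal K$ at price $c(k)$. Then there are a discount curve $a$ and a holding $H$ on $S$ such that:*

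1. *$v_a(K)\le C_K$ for all $K\in S$;*
2. *$\sum_KH_KC_K=L_a(1)$;*
3. *$H$ is safe at $1$.*

**Proof:** Define $a$ by

$$\frac1{a(s)}=\max_{K\in S,\ 0\le\zeta\le s}\frac{g(K,\zeta)}{C_K\,p(s-\zeta)}.\tag{4.4}$$

By Lemma 4.1, $a$ is a positive, locally Lipschitz discount curve. Taking $\zeta=s$ gives (1).

For $s>0$ some maximizer in (4.4) has $\zeta>0$. Indeed, $\zeta=0$ gives at most $1/p(s)$, and the first rung of an optimal ladder gives at least $1/p(s)$. Let $K(s)$ be the first entry of $S$ that belongs to such a maximizer. This choice is measurable, because for each entry the set of eligible $s$ is the projection of a countable union of compact sets. Put

$$H_K=\frac1{C_K}\int_0^\sigma\mathbf 1[K(s)=K]\,a(s)\,ds.$$

Then (2) holds.

To prove (3), fix a discount curve $b$ and a rate $x=\exp\xi$ with $0\le\xi\le\sigma$. We have

$$V_b(H,x)=\int_0^\sigma W(s)\,ds,\qquad\text{where } W(s)=\frac{a(s)\,v_b(K(s)/x)}{C_{K(s)}}.$$

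*Step 1: the exercise point is stationary.* Fix $s>0$ at which $a$ is differentiable. Let $K=K(s)$, and let $\zeta>0$ be a corresponding maximizer. Then

$$a(s)=\frac{C_K\,p(s-\zeta)}{g(K,\zeta)}\ge a(\zeta)p(s-\zeta)\ge a(s),\tag{4.5}$$

so equality holds throughout.

For small $h$ of either sign,

$$\frac1{a(s+h)}\ge\frac{g(K,\zeta+h)}{C_K\,p(s-\zeta)},$$

with equality at $h=0$. The two sides therefore have the same derivative at $h=0$, which gives

$$\eta:=-\frac{a'(s)}{a(s)}=\frac{K\exp(-\zeta)}{g(K,\zeta)}.$$

It follows that, for $0\le\theta\le\min(\zeta,\xi)$,

$$g(K/x,\zeta-\theta)=g(K,\zeta)\bigl[1+\eta(1-\exp(\theta-\xi))\bigr].$$

Using the point $\zeta-\theta$ in the supremum that defines $v_b$, we obtain

$$W(s)\ge p(s-\zeta)\,b(\zeta-\theta)\bigl[1+\eta(1-\exp(\theta-\xi))\bigr].\tag{4.6}$$

*Step 2: choosing the new exercise point.* For $0<q\le1$ let $\bar b(q)=\sup\{\omega:b(\omega)\ge q\}$, which may be infinite. Thus $b(\omega)\ge q$ exactly when $\omega\le\bar b(q)$. Define $\bar a$ in the same way. Write $\langle y\rangle=\min(\xi,\max(0,y))$, and define the functions

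$$\theta(\omega)=\bigl\langle\omega-\bar b(a(\omega))\bigr\rangle,\qquad \beta(\omega)=\min\bigl\{\max(a(\omega),b(\omega)),\ b((\omega-\xi)^+)\bigr\}.$$

If $b(\omega)<a(\zeta)$, then by (4.5)

$$b(\omega+s-\zeta)\le b(\omega)p(s-\zeta)<a(s).$$

Hence $\bar b(a(s))\le\bar b(a(\zeta))+s-\zeta$, and so $\theta(\zeta)\le\theta(s)$.

We claim that

$$W(s)\ge\beta(s)-a'(s)\bigl(1-\exp(\theta(s)-\xi)\bigr).\tag{4.7}$$

Apply (4.6) with $\theta=\theta(\zeta)$. There are two cases.

- If $\theta(\zeta)=\xi$, then $\theta(s)=\xi$ and the last term of (4.7) vanishes. Also $W(s)\ge p(s-\zeta)b(\zeta-\xi)\ge b(s-\xi)\ge\beta(s)$.

- If $\theta(\zeta)<\xi$, then $\zeta-\theta(\zeta)=\min(\zeta,\bar b(a(\zeta)))$, so $b(\zeta-\theta(\zeta))\ge\max(a(\zeta),b(\zeta))$. The factor before the bracket in (4.6) is therefore at least $\max(a(s),b(s))$, which is at least both $\beta(s)$ and $a(s)$. Now use $\eta\,a(s)=-a'(s)\ge0$ and $\theta(\zeta)\le\theta(s)$.

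This proves (4.7) for almost every $s$.

*Step 3: integrating.* Suppose first that $\sigma<\infty$. For $q>a(\sigma)$ we have $\bar a(q)<\sigma$, and we put

$$\Theta(q)=\langle\bar a(q)-\bar b(q)\rangle,\qquad\varphi(q)=1-\exp(\Theta(q)-\xi).$$

For $q\le a(\sigma)$ put $\varphi(q)=0$. Since $s\le\bar a(a(s))$, we have $1-\exp(\theta(s)-\xi)\ge\varphi(a(s))$.

Now integrate (4.7) over $[0,\sigma]$. For the first term, integrate over the level sets of $\beta$. For the second, substitute $q=a(s)$, which is valid because $a$ is monotone and absolutely continuous. This gives

$$\int_0^\sigma W\ge\int_0^1\bigl(\ell(q)+\varphi(q)\bigr)\,dq,\qquad\text{where }\ell=\min\{\max(\bar a,\bar b),\ \bar b+\xi,\ \sigma\}.$$

Similarly,

$$L_b(x)=\int_0^1\ell_0(q)\,dq,\qquad\text{where }\ell_0=\min(\bar b,\sigma-\xi).$$

It is therefore enough to show that $\ell+\varphi\ge\ell_0+1-\exp(-\xi)$ at each $q$.

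If $\ell=\min(\bar b+\xi,\sigma)$, then $\ell=\ell_0+\xi$, and the inequality follows from $\xi\ge1-\exp(-\xi)$. Otherwise $\max(\bar a,\bar b)<\min(\bar b+\xi,\sigma)$. Then $q>a(\sigma)$ and $\ell=\bar b+\Theta\ge\ell_0+\Theta$. The inequality follows because $\Theta+1-\exp(\Theta-\xi)$ is nondecreasing in $\Theta$ on $[0,\xi]$.

If $\sigma=\infty$, apply Step 3 with a finite upper limit $\sigma'\ge\xi$ and let $\sigma'\to\infty$. ■

### 4.3.2 Reaching a Safe Holding

**Lemma 4.4** *Let the current rate be $x$, and let $\delta\ge0$. Suppose that $V_b(H,x)\ge\delta+L_b(x)$ for every discount curve $b$. Then, by exercising options and buying at the scheduled premiums, the investor can set aside $\delta$ dollars and be left with a holding that is safe at $x$.*

**Proof:** Choose units so that $x=1$. Taking $b=p$ shows that $\int_0^\sigma p<\infty$. Let $S$ list the *old* strikes, those of $H$, followed by the *new* strikes $\mathcal K$.

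The investor can reach any nonnegative pair $(d,H')$ of dollars set aside and holding such that $H'_K\le H_K$ for the old strikes and

$$d+\sum_{\text{new}}c(k)H'_k\le\sum_{\text{old}}(H_K-H'_K)(1-K)^+.$$

These pairs form a compact convex set $\mathcal R$. Let $\mathcal T$ be the set of pairs with $d\ge\delta$ and $H'$ safe at $1$. It is closed and convex, and it is nonempty by Lemma 4.3. It is also closed under increasing any coordinate.

Suppose that the two sets are disjoint. Then some linear function $\rho d+\sum_KC_KH'_K$ has a maximum on $\mathcal R$ strictly below its infimum on $\mathcal T$. Its coefficients are nonnegative. Since $\mathcal R$ is compact, we may increase them slightly to make them all positive. Scale them so that

$$\max\Bigl(\rho,\ \max_{\text{new}}\frac{C_k}{c(k)}\Bigr)=1.$$

Put $\tilde C_K=\max(C_K,(1-K)^+)$ for old strikes and $\tilde C_k=c(k)$ for new ones, so that $\tilde C\ge C$. The best use of a free dollar has value $1$, and each old option can be kept or exercised. The maximum on $\mathcal R$ is therefore $\sum_{\text{old}}H_K\tilde C_K$.

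Apply Lemma 4.3 with the prices $\tilde C$, obtaining a curve $a$ and a safe holding $H^a$. Then

$$\sum_{\text{old}}H_K\tilde C_K\ \ge\ V_a(H,1)\ \ge\ \delta+L_a(1)\ \ge\ \rho\delta+\sum_KC_KH^a_K.$$

Since $(\delta,H^a)\in\mathcal T$, this contradicts the separation. ■

### 4.3.3 Proof of Theorem 4.2

*Upper bound.* Let $r$ be the ratio stated in the theorem, and assume that it is finite. If no rate exceeds $mr$, the return is at least $mr\ge U$. Otherwise let $x$ be the first rate above $mr$. Then $R(x)\le r$; note that $x=e_1$ when $m=0$.

Let $b$ be a discount curve, and put $\mu=v_b(m/x)/(1-m/x)$, so that $\mu\ge1$. For $0\le\zeta\le s$,

$$b(s)\le b(\zeta)p(s-\zeta)\le\frac{v_b(m/x)}{g(m/x,\zeta)}\,p(s-\zeta).$$

Thus $b\le\mu p_x$, and $L_b(x)\le\mu(r-1)$. For the initial holding of $r$ options with strike $m$,

$$V_b(H,x)-L_b(x)\ge\mu\Bigl[r\Bigl(1-\frac mx\Bigr)-(r-1)\Bigr]\ge1-\frac{mr}x.$$

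So Lemma 4.4 applies with $\delta=1-mr/x$. Converting these $\delta$ dollars raises the yen held from $mr$ to $x$.

At a later new high $x$, the investor has $u$ yen and a holding that is safe at $u$, where $u$ is the previous high. By (4.3), Lemma 4.4 applies with $\delta=1-u/x$, and the conversion raises his yen to $x$. Rule 2 can therefore always be carried out, and the return is at least $U$.

*Lower bound.* A constant sequence gives the bound $1$, so let $m<x<M$. Suppose first that $m>0$. Take levels $m<x=z_1<\dots<z_J\le M$, with menus $\{(kz_l,c(k)z_l):k\in\mathcal K\}$. The adversary of Lemma 3.1 obeys $c$ at new highs. It also obeys $c$ once the rate has stopped moving, since it then quotes each option at its exercise value.

Every ladder in (3.1) is among those allowed in (4.1) and (4.2). Converting dollar amounts to yen, we get

$$G_{1j}\ge\frac{x}{z_j}\,p_x\Bigl(\ln\frac{z_j}x\Bigr).$$

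The expected return per dollar is at most $x$. Every competitive ratio is therefore at least

$$\frac{\mathbb E\,U}{x}\ge1+\sum_{j>1}p_x\Bigl(\ln\frac{z_j}x\Bigr)\frac{z_j-z_{j-1}}{z_j}.$$

Refining the levels and letting $z_J\to M$ gives $R(x)$.

If $m=0$, use the same construction with a small floor $m'>0$. The corresponding function $p_x$ is at least $(1-m'/x)p$, and we let $m'\to0$. ■

# Chapter 5. The Value and Risk of Options

## 5.1 When Do Options Help?

**Corollary 5.1** *Let $0<m<M<\infty$, and let $r_0$ be given by (2.1). Then $r_c<r_0$ if and only if there are $k\in\mathcal K$ and $z\in[mr_0,M)$ with*

$$c(k)\,z<\frac{z-m}{M-m}\,(M-kz).\tag{5.1}$$

**Proof:** For the trivial schedule, (4.2) gives

$$R_0(x)=1+\Bigl(1-\frac mx\Bigr)\ln\frac{M-m}{x-m}.$$

Differentiation shows that $R_0$ has the unique maximizer $x_0=mr_0$, where its value is $r_0$. The function $R$ is continuous on $[m,M]$ and at most $R_0$. Hence $r_c<r_0$ exactly when $R(x_0)<R_0(x_0)$. By continuity, this happens exactly when some ladder from $x_0$ to some $y\le M$ costs less than $(x_0-m)/(y-m)$ per yen delivered.

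If (5.1) holds, such a ladder is obtained by waiting until $z$, buying strike $kz$, and exercising at $M$.

Suppose that (5.1) always fails. Then, for $x_0\le z<y\le M$,

$$\frac{y-kz}{c(k)z}\le\frac{y-m}{z-m},$$

because both sides are affine in $y$ and the inequality holds at $y=z$ and at $y=M$. Multiplying over the rungs shows that no ladder gains anything. ■

The right side of (5.1) is the option's expected payoff if the rate is a martingale that ends at $m$ or $M$. With the bounds $m=100$ and $M=120$ used in [1], at-the-money options help exactly when their premium bound is below $(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$, about $4.6\%$.

## 5.2 Unconstrained Exchange Rates

**Corollary 5.2** *Let $m=0$ and $M=\infty$. Then $r_c=1+\int_0^\infty p$, which is finite if and only if $c(k)<1$ for some $k$. If the only option is at the money ($k=1$), with premium bound $c<1$, then*

$$r_c=1+\int_0^\infty\min_{j\ge0}\left(\frac{c}{1-\exp(-s/j)}\right)^jds,$$

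*where the term for $j=0$ is $1$. As $c\to0$,*

$$r_c=1+\kappa c+O(c^2),\qquad\kappa=\int_0^\infty\min_{j\ge0}(j/\tau)^j\,d\tau=3.02\ldots$$

**Proof:** If every $c(k)\ge1$, then $p\equiv1$. If some $c(k)<1$, then $p(s)<1$ for large $s$, and Lemma 4.1 makes $p$ decay exponentially.

With one option, any rung with $k=0$ can be absorbed into an option rung, if the ladder has one. Since $\ln g(1,s)$ is concave, the option rungs should have equal lengths. This gives the integral.

Now substitute $s=c\tau$. From $1\le y/(1-\exp(-y))\le\exp(y/2)$ we see that the integrand lies between $\min_j(j/\tau)^j$ and $\exp(c\tau/2)\min_j(j/\tau)^j$. This minimum decays exponentially in $\tau$, which gives the expansion.

The minimizing index changes from $j$ to $j+1$ at $\tau=(j+1)^{j+1}/j^j$. Integrating piece by piece gives $\kappa=1+1.3863+0.4074+0.1461+0.0532+\cdots$. ■

Later purchases are essential here. If the finite menu is offered only in the first period, then $G_{1j}$ is at least a constant times $1/z_j$, and the lower bound of Section 4.3.3 diverges.

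The same result gives a sharp maximal inequality. For a related inequality under a bound on the conditional variance, see [16].

**Corollary 5.3** *Let $c$ be a schedule, and let $X_1,\dots,X_n$ be a positive martingale on a finite probability space, with $X_1$ constant. Suppose that $\mathbb E[(X_n-kX_i)^+\mid\mathcal F_i]\le c(k)X_i$ for all $i$ and all $k\in\mathcal K$. Then*

$$\mathbb E\max_iX_i\le\Bigl(1+\int_0^\infty p\Bigr)X_1,$$

*and no smaller constant works for all such martingales.*

**Proof:** We may assume that the constant $r$ is finite. Quote each option at its conditional expected payoff. Trading Strategy 2 turns $r$ dollars into at least $\max_iX_i$ yen, and the value of its position is a supermartingale, as in Lemma 3.1. The martingales of Section 4.3.3 show sharpness. ■

## 5.3 The Premium Bound as a Forecast

Now let $M<\infty$, and let the adversary quote any premiums or withdraw the options altogether. The optimal competitive ratio is then the option-free ratio $r_0$. The investor forecasts that the market will obey $c$. Theorem 4.2 bounds his restricted ratio from below, however much risk he accepts.

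**Theorem 5.4** *Let $M<\infty$, and consider the forecast that the market obeys $c$.*

1. *If $m=0$ and $e_1$ is given, one strategy has both the optimal competitive ratio $r_0=1+\ln(M/e_1)$ and the optimal restricted ratio $R(e_1)$. Thus the largest possible reward is attained at risk $1$.*
2. *If $m>0$, the optimal restricted ratio $r_c$ is attained at risk at most $r_c$.*

**Proof:** Let $r$ be the stated restricted ratio, and follow Trading Strategy 2 until the forecast fails. If it fails before the first trade has been made, switch to the strategy for the trivial schedule. That strategy would not yet have traded either, since $r\le r_0$. Otherwise, at the time of failure, the investor has $u$ yen and a holding $H$ that is safe at $u$, where $u$ is the highest earlier rate.

(1) Put $\alpha=r/r_0\le1$. The investor now needs $\alpha U$ yen, so he may wait for a rate $x>u/\alpha$. Let $b$ be a discount curve for the trivial schedule, that is, any continuous nonincreasing function $b\ge0$ with $b(0)=1$. Then $bp$ is a discount curve for $c$, and $bp\le b$. By safety,

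$$V_b(H,x)\ge V_{bp}(H,x)\ge1-\frac ux+L_{bp}(x).$$

Since $p$ is nonincreasing and at most $1$, the quotient $(1+\int_0^\tau p)/(1+\tau)$ is nonincreasing in $\tau$. It equals $\alpha$ at $\tau=\ln(M/e_1)$. Hence

$$1+\int_0^\tau p\ge\alpha(1+\tau)\qquad\text{for }0\le\tau\le\ln(M/x).$$

Take $\tau=\min(\bar b(q),\ln(M/x))$ and integrate over $q\in(0,1]$. This gives $1+L_{bp}(x)\ge\alpha(1+L_b(x))$. Therefore

$$V_b(H/\alpha,x)\ge1-\frac{u}{\alpha x}+L_b(x).$$

By Lemma 4.4 for the trivial schedule, the investor can raise his yen to $\alpha x$ and keep $\alpha$ times a holding that is safe for that schedule. He continues with Trading Strategy 2 for the trivial schedule, scaled by $\alpha$. It buys no options and returns at least $\alpha U$.

(2) In (4.3) take $b(s)=p(s)\exp(-\Lambda s)$ and let $\Lambda\to\infty$. We obtain $\sum_KH_K(x-K)^+\ge x-u$ for $u\le x\le M$. The investor's whole position can thus be liquidated for at least $\max(u,x)$ yen at any rate $x$.

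He treats this position as one dollar and sells fractions of it as the option-free strategy prescribes. If $U'$ is the highest rate from the failure on, his return is at least $\max(u,U'/r_0)\ge U/r_0$. Since $d_0=r_c$, his competitive ratio is at most $r_cr_0$. ■

If some $c(k)<1$, the reward $r_0/R(e_1)$ in part (1) grows like $\ln M$ as $M\to\infty$, while the risk stays at $1$.

# Chapter 6. Conclusion

## 6.1 Contributions

For every finite schedule that scales with the rate, we determined the optimal competitive ratio of unidirectional trading with options over an unknown number of periods. It is the integral of a shortest path cost, and jumps do not increase it. This gives an exact criterion for options to help. It also shows that a bound on one premium can take the place of bounds on the rate. For gap-free sequences we characterized all nondecreasing guarantees under arbitrary finite menus.

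## 6.2 Future Work

We leave four questions open.

1. What is the optimal ratio for a fixed, known number of periods? Our upper bounds hold for every $n$, but the lower bound of Theorem 4.2 lets $n$ grow.
2. What replaces Corollary 3.3 when the rate can jump?
3. What is the least risk at which $r_c$ can be attained when $m>0$?
4. How quickly can rule 2 of Trading Strategy 2 be computed? We proved that it is feasible, but we have not bounded its running time.
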